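\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lt}{{\mathcal L_2}}
\newcommand{\An}{{\mathcal A_n}}
\newcommand{\Bn}{{\mathcal B_n}}
\newcommand{\Un}{{\mathcal U_n}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\tB}{\widetilde B}

\title{\bf Conditional Variance Estimation and Confidence Intervals with Dense ReLU Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{MP} bound the error of a residual-based least squares estimator of the conditional variance, and apply the bound to bootstrap confidence intervals built from dense ReLU networks.

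We derive their variance bound from one inequality for clipped least squares with perturbed responses. Its proof takes two short steps and uses no peeling, concentration inequality or entropy condition. The same inequality gives their mean bound and the length of their intervals, and coverage follows from Markov's inequality. The general bounds are false as printed; we prove corrected versions and show by examples that each correction is necessary. The ReLU variance rate and the confidence interval theorem are obtained with their stated conclusions.

\textbf{Keywords:} Least squares, offset Rademacher complexity, bootstrap.
\end{abstract}

\section{Introduction}

To attach an error bar to a nonparametric prediction, one usually needs to know how the noise level varies with the covariates. Let $\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, where
\[
Y=f^*(X)+\epsilon,\qquad \E(\epsilon\mid X)=0,\qquad \E(\epsilon^2\mid X)=g^*(X).
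\]
The two problems considered here are to estimate $g^*$ and to cover $f^*(X)$, at a new covariate $X$, by a short interval.

A classical estimator of $g^*$ regresses the squared residuals of a mean estimator on the covariates \citep{HC,FY}. \citet{MP}, henceforth MP, analyze it when both regressions are clipped least squares fits. Their main result is a bound for general function classes (their Theorem 3, with Theorem 1 as its first stage). It leads to a rate for ReLU networks (their Corollary 1) and to confidence intervals (their Theorem 5). The proof of the general bound combines chaining, peeling, a four-term decomposition, and a comparison of empirical and population norms that rests on Talagrand's inequality. Coverage takes eight further steps, and the length bound takes a union bound over all bootstrap replicates.

The standard route to fast rates also goes through uniform concentration and a fixed point \citep{BBM,W}; see \citet{vdL} for a recent account that includes estimated responses. Two other lines of work are closer to ours. \citet{K06} treats squared residuals as responses observed with small, arbitrary measurement errors, and we adopt this view. \citet{LRS} obtain fast rates in expectation by keeping a negative quadratic term during symmetrization; the symmetrization and contraction in Step 2 of Lemma~\ref{lem:main} are theirs. They and \citet{KRV} also compare the resulting offset complexity with critical radii. We make this comparison by viewing the usual self-normalized supremum as a seminorm and applying the Khintchine--Kahane inequality. None of these tools is new. Our contribution is to show that they suffice, and that MP's results require only first and second moments of the estimation error.

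\subsection{Summary of results}

\begin{enumerate}
\item \textbf{General framework.} Theorems~\ref{thm:mean} and~\ref{thm:var} bound the errors of the mean and variance estimators. Each is one application of Lemma~\ref{lem:main}. Remark~\ref{rem:compare} lists the corrections to the printed statements.
\item \textbf{Dense ReLU networks.} Corollary~\ref{cor:relu} is MP's variance rate. As in MP, the approximation and covering bounds for networks are quoted from the literature.
\item \textbf{Confidence.} Theorem~\ref{thm:ci} is MP's interval theorem. One term of the half-width already guarantees coverage. For the length, Markov's inequality bounds the bootstrap quantile, and the factor it loses is absorbed by the normalization of the interval.
\end{enumerate}

\subsection{Notation}

We write $\|\cdot\|_\lt$ for the $\mathcal L_2(\PP_X)$ norm and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$. Functions are identified with their vectors of values on the sample in use, with $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. The vector $\xi$ consists of independent uniform signs, independent of the covariates. The relation $a\lesssim b$ means $a\le Cb$, and $a\preceq b$ means $a\le C(\log n)^cb$. Constants are universal, except that in statements about networks they may depend on the model, though not on $n,\alpha,B,\tB$. Minimizers are assumed to exist, and minimizers and suprema to be measurable.

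Let $h_M=\max\{-M,\min\{h,M\}\}$. For a class $\HH$ with a distinguished element $\bar h$, the clipped class and its centered version are
\[
\HH_M=\{h_M/M:h\in\HH\},\qquad \HH_M^\circ=\{(h_M-\bar h)/M:h\in\HH\}.
\]

\subsection{Outline}

Section~\ref{sec:method} recalls the procedures and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} gives the counterexamples, which play no part in the proofs, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

Both procedures are due to MP. A \emph{fit} to responses $z$ over a class $\HH$ is any minimizer of $\|z-h\|_n$ over $h\in\HH$.

\subsection{Conditional variance estimation}

Let $\hat f$ be a fit to $(y_i)$ over a class $\F$. On an independent copy $\{(x_i',y_i')\}_{i=1}^n$ of the data, with errors $\epsilon_i'$, put $\hat\epsilon_i=y_i'-\hat f_\An(x_i')$, and let $\hat g$ be a fit to $(\hat\epsilon_i^2)$ over a class $\G$. The estimators are $\hat f_\An$ and $\hat g_\Bn$, for clipping levels $\An,\Bn>0$. The main example is $\F=\F(L,\nu)$ and $\G=\F(L',\nu')$, where $\F(L,\nu)$ consists of the fully connected ReLU networks with $L$ hidden layers of width $\nu$ and unrestricted weights.

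\subsection{Confidence intervals}\label{sec:algo}

Suppose that $|Y|\le A$ almost surely, where $A$ may depend on $n$. Fix $\alpha\in(0,1)$, integers $1\le\tB<B$, and a second clipping level $M\ge A$, which in MP is $A_n$ or $\widetilde A_n$. Split the sample into blocks $I_1,\dots,I_4$ with sizes of order $n$.

\textbf{Step 1.} Fit $\hat f$ over $\F$ to $y_i$, $i\in I_1$. Fit $\hat g$ over $\G$ to $(y_i-\hat f_A(x_i))^2$, $i\in I_2$.

\textbf{Step 2.} Let $\hat F$ be the empirical law of $(y_i-\hat f_A(x_i))/|\hat g_A(x_i)|^{1/2}$, $i\in I_2$, standardized to mean zero and variance one.

\textbf{Step 3.} For $j\le B+\tB$ and $i\in I_3$, draw $\tilde\epsilon_i^{(j)}$ independently from $\hat F$ and set
\[
\zeta_i^{(j)}=|\hat g_A(x_i)|^{1/2}\,\tilde\epsilon_i^{(j)},\qquad \tilde y_i^{(j)}=\hat f_A(x_i)+\zeta_i^{(j)}.
\]
Fit $\hat f^{(j)}$ over $\F$ to $\tilde y_i^{(j)}$, and $\hat g^{(j)}$ over $\G$ to $(\tilde y_i^{(j)}-\hat f_A^{(j)}(x_i))^2$. The same fitting rule is used for every $j$, so the replicates are identically distributed, as MP's proof also requires.

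\textbf{Step 4.} Let $a_1$ be a $(1-\alpha/(4\tB))$-quantile of $\ell_j=|I_4|^{-1}\sum_{i\in I_4}(y_i-\hat f_M^{(j)}(x_i))^2$, $j\le B$.

\textbf{Step 5.} Given $a_0,b\ge0$, set
\begin{gather*}
c_n=M^2\sqrt{32\log(8\tB/\alpha)/n}+M\sqrt{8\log(64\tB/\alpha)/n},\\
a=\Big|a_1-\frac1{|I_4|}\sum_{i\in I_4}\hat g_M^{(B+1)}(x_i)+a_0+c_n\Big|,\qquad
\Delta=2\sqrt{a/(\alpha\tB)}+b.
\end{gather*}
The interval is $[\tilde f(X)-\Delta,\tilde f(X)+\Delta]$, where $\tilde f=\tB^{-1}\sum_{j=B+1}^{B+\tB}\hat f_A^{(j)}$.

\section{Theory}\label{sec:theory}

\subsection{Conditional mean}

We measure the size of a class by one quantity.

\begin{definition}\label{def:gamma}
For a class $\D$ and $\delta>0$, let $\gamma(\D,\delta)$ be the least constant such that, for almost every design,
\[
\E_\xi\sup_{u\in\D}\frac{(\langle\xi,u\rangle_n)_+}{\max\{\|u\|_n,\delta\}}\le\gamma(\D,\delta).
\]
We call $\delta$ a critical radius of $\D$ if $\gamma(\D,\delta)\le\delta$.
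\end{definition}

This is MP's notion of a (nonrandom) critical radius. Indeed, $\delta$ times the ratio above is the maximum of $\langle\xi,\lambda u\rangle_n$ over $\lambda\in[0,1]$ with $\|\lambda u\|_n\le\delta$.

For a level $\Un>0$, let $\Omega=\{\max_i|\epsilon_i|\le\Un\}$, and define $\Omega'$ in the same way on the second sample. MP's noise condition is $\PP(\Omega)\to1$, or equivalently $n\PP(|\epsilon|>\Un)\to0$. The bias caused by errors above this level is measured by
\[
t_k(x)=\E\big(\epsilon^k1_{\{|\epsilon|>\Un\}}\mid X=x\big),\qquad \tau_k=\|t_k\|_\lt^2,\qquad k=1,2.
\]
If $\PP(\Omega)\to1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tau}
\tau_k\le\PP(|\epsilon|>\Un)\,\sup_x\E(\epsilon^{2k}\mid X=x)=o(1/n)\,\sup_x\E(\epsilon^{2k}\mid X=x).
\end{equation}

\begin{theorem}\label{thm:mean}
\textbf{[General mean estimation].} Let $\bar f\in\F$ satisfy $\|\bar f-f^*\|_\infty\le\sqrt{\phi_n}$, and let $\An\ge\|f^*\|_\infty+\max\{\Un,\sqrt{\phi_n}\}$. For any $\delta_n>0$, with $\gamma_n=\gamma(\F_\An^\circ,\delta_n)$,
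\begin{align*}
\E\big[1_\Omega\|\hat f_\An-f^*\|_n^2\big]&\lesssim\phi_n+\mathcal U_n^2\gamma_n^2+\mathcal A_n^2\delta_n^2+\tau_1,\\
\E\big[1_\Omega\|\hat f_\An-f^*\|_\lt^2\big]&\lesssim\phi_n+\mathcal A_n^2\gamma_n^2+\mathcal A_n^2\delta_n^2+\tau_1.
\end{align*}
In particular, if $\PP(\Omega)\to1$ and $\delta_n$ is a critical radius of $\F_\An^\circ$, both squared errors are $O_\PP(\phi_n+\mathcal A_n^2\delta_n^2+\tau_1)$.
\end{theorem}

\subsection{Conditional variance}

The following is the main theorem.

\begin{theorem}\label{thm:var}
\textbf{[General variance estimation].} Let $\bar g\in\G$ satisfy $\|\bar g-g^*\|_\infty\le\sqrt{\psi_n}$, and let
\begin{equation}\label{eq:B}
\Bn\ge\max\{\|\bar g\|_\infty,\ (\Un+\|f^*\|_\infty+\An)^2\}.
\end{equation}
For any $\delta_n'>0$, with $\gamma_n'=\gamma(\G_\Bn^\circ,\delta_n')$,
\begin{equation}\label{eq:var}
\E\big[1_{\Omega'}\|\hat g_\Bn-g^*\|_\lt^2\,\big|\,\hat f\,\big]\lesssim\Bn\|\hat f_\An-f^*\|_\lt^2+\psi_n+\mathcal B_n^2\gamma_n'^2+\mathcal B_n^2\delta_n'^2+\tau_2.
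\end{equation}
The same bound holds in the empirical norm, with $\mathcal U_n^4\gamma_n'^2$ in place of $\mathcal B_n^2\gamma_n'^2$. In particular, if $\PP(\Omega)\to1$, $\|\hat f_\An-f^*\|_\lt^2=O_\PP(r_n)$, and $\delta_n'$ is a critical radius of $\G_\Bn^\circ$, then
\begin{equation}\label{eq:varrate}
\|\hat g_\Bn-g^*\|_\lt^2=O_\PP\big(\Bn r_n+\psi_n+\mathcal B_n^2\delta_n'^2+\tau_2\big).
\end{equation}
\end{theorem}

MP's conditions on $\An$ and $\Bn$ imply ours under the normalization $\An\ge1/4$, which they use tacitly in asserting that $\bar g_\Bn=\bar g$. They also assume that each clipped class has a decreasing bound $\eta(t)$ on the logarithm of its $\|\cdot\|_n$-covering number at scale $t\in(0,1)$, with
\begin{equation}\label{eq:reg}
\sum_{j\ge1}4^{-j}\eta(2^{-k-j})\le\eta(2^{-k})\qquad(k\ge1),
\end{equation}
together with a summability condition that forces $\eta(1/2)\to\infty$. Neither is needed above.

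\begin{remark}\label{rem:compare}
Write $\eta_n'$ for the entropy bound of $\G_\Bn$. The conclusion of MP's Theorem 3 is
\begin{equation}\label{eq:printed}
\|\hat g_\Bn-g^*\|_\lt^2=o_\PP\Big(\Bn r_n+\psi_n+\frac{[\mathcal U_n^4+\|g^*\|_\infty^2+\mathcal A_n^2\mathcal U_n^2]\,\eta_n'(\delta_n')+\mathcal B_n^2}{n}+\Bn\delta_n'^2\Big),
\end{equation}
where we have replaced the undefined $\eta_n'(1/\delta_n')$ by $\eta_n'(\delta_n')$. Our bound \eqref{eq:varrate} removes the fraction. It also makes three corrections, which apply equally to their Theorem 1. Section~\ref{sec:examples} shows that none can be omitted.
\begin{enumerate}
\item[(a)] The order is $O_\PP$, not $o_\PP$. This is what MP's proof gives.
\item[(b)] The last term is $\mathcal B_n^2\delta_n'^2$, and the radius is that of the centered class. MP's proof also produces this term, and it applies the radius to the class of all differences, which contains $\G_\Bn^\circ$.
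\item[(c)] The tail bias $\tau_2$ appears. The proof of MP's Lemma 4 treats the noise, here $\epsilon^2-g^*(X)$, as having unit conditional variance. By \eqref{eq:tau}, $\tau_2$ is negligible in \eqref{eq:printed} in that case, and more generally whenever $\sup_x\E(\epsilon^4\mid X=x)$ is at most of the order of the numerator of the fraction.
\end{enumerate}
The theorems also cover a radius of the uncentered class, or any other $\delta_n'\le1/2$. Under MP's entropy conditions, Lemma~\ref{lem:entropy} gives $\gamma_n'^2\lesssim\eta_n'(\delta_n')/n$, and likewise for $\gamma_n$. This recovers MP's entropy terms in the empirical norm. It recovers them in the $\lt$ norm when $\An\lesssim\Un$ and $\Bn\lesssim\mathcal U_n^2$.
\end{remark}

We turn to networks. Let $\mathcal P\subset[1,\infty)\times\{1,2,\dots\}$ be bounded. A function is a \emph{hierarchical composition} with constraint $\mathcal P$ \citep{KL} if it is built from the coordinates of $x$ by finitely many compositions with Lipschitz maps $m:\mathbb R^K\to\mathbb R$ of the following kind. For some $(p,K)\in\mathcal P$, with $p=q+s$, $q$ an integer and $s\in(0,1]$, the derivatives of $m$ up to order $q$ are bounded and those of order $q$ are $s$-H\"older.

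By the \emph{ReLU setting} we mean that $f^*$ and $g^*$ are such compositions, with constraints $\mathcal P_1$ and $\mathcal P_2$, that
\[
\phi_n=\max_{(p,K)\in\mathcal P_1}n^{-2p/(2p+K)},\qquad\psi_n=\max_{(p,K)\in\mathcal P_2}n^{-2p/(2p+K)},
\]
and that $\F=\F(L,\nu)$ and $\G=\F(L',\nu')$. Here, for sufficiently large constants $c_3,c_4$,
\[
(L,\nu)=\big(\lceil c_3\log n\rceil,\lceil c_4\sqrt{n\phi_n}\rceil\big)\quad\text{or}\quad\big(\lceil c_3\sqrt{n\phi_n}\log n\rceil,\lceil c_4\rceil\big),
\]
and $(L',\nu')$ is chosen in the same way from $\psi_n$.

\begin{corollary}\label{cor:relu}
\textbf{[Dense ReLU estimation].} Fix the law of $(X,Y)$ and assume the ReLU setting. Suppose that $\PP(\Omega)\to1$ for some $\Un\preceq1$, and choose $\An,\Bn\preceq1$ as in Theorems~\ref{thm:mean} and~\ref{thm:var}. Then, for some constant $c$,
\[
\|\hat g_\Bn-g^*\|_\lt^2=o_\PP\big((\phi_n+\psi_n)\log^cn\big).
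\]
\end{corollary}

Along the way we obtain the mean rate $O_\PP(\mathcal A_n^2\phi_n\log^4n+\phi_n+\tau_1)$. MP's intermediate Theorem 2 prints a different factor in front of $\phi_n$ from the one its proof yields. We neither use nor claim that factor.

\subsection{Homoscedastic case}

When $g^*\equiv\sigma^2$, let $\hat\sigma^2$ be the fit over the constants in $[0,\Bn]$. The next result gives MP's Theorem 4, with correction (c), and their Corollary 2.

\begin{corollary}\label{cor:hom}
If \eqref{eq:B} holds with $\bar g=\sigma^2$, then
\[
\E\big[1_{\Omega'}(\hat\sigma^2-\sigma^2)^2\,\big|\,\hat f\,\big]\lesssim\Bn\|\hat f_\An-f^*\|_\lt^2+\mathcal U_n^4/n+\tau_2.
\]
Under the assumptions of Corollary~\ref{cor:relu} on the law, $\F$, $\Un$, $\An$ and $\Bn$, it follows that $(\hat\sigma^2-\sigma^2)^2=o_\PP(\phi_n\log^cn)$ for some $c$.
\end{corollary}

\subsection{Confidence intervals}

Let $(X,Y)$ be a new observation. The choices in MP's Theorem 5 are
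\[
a_0=\Big|\int(g^*-\hat g_A^{(B+1)})\,d\PP_X\Big|,\qquad b=\frac{32\sqrt R}{5\alpha(1-0.58\alpha)},\qquad R=\E(\hat f_A^{(B+1)}(X)-Y)^2-\E g^*(X).
\]
Nothing below changes if $a_0$ is defined with clipping level $M$.

\begin{theorem}\label{thm:ci}
\textup{(i)} For all classes $\F,\G$ and all $n,B,\tB,M$,
\[
\PP\big(|\tilde f(X)-f^*(X)|\le\Delta\big)\ge1-(5\alpha/32)^2\ge1-\alpha.
\]
\textup{(ii)} Assume the ReLU setting. Suppose that $\|g^*\|_\infty\le A$, that $\hat F$ is supported in $[-A',A']$, and that $A,A',\log\tB\preceq1$. With $M=(1+2A+\sqrt A\,A')^2\preceq1$ and $n$ large,
\[
\E\Delta\preceq\frac{\phi_n^{1/4}+\psi_n^{1/4}}{(\alpha\tB)^{1/2}}+\frac{\log^{1/4}(1/\alpha)}{(\alpha\tB)^{1/2}n^{1/4}}+\frac{\phi_n^{1/2}}{\alpha}.
\]
\end{theorem}

The conditions on $g^*$ and $\tB$ follow from MP's assumptions $A>\Bn$ and $B=O(n^q)$. Markov's inequality and one more factor of $\log n$ turn (ii) into their $o_\PP$ bound. We need neither a lower bound on the growth of $B$ nor their condition $n^q\PP(\Omega^c)\to0$.

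\section{Examples}\label{sec:examples}

These examples satisfy all the hypotheses of MP's Theorem 3 for large $n$. In each, $X$ is uniform on $[0,1]$, $f^*=0$, $g^*=1$, $\F=\{0\}$, $\An=8\Un$ and $\delta_n=n^{-1/2}$, and both entropy bounds are $\log(n/t)$. Thus $\hat\epsilon_i=\epsilon_i'$, and MP's mean rate is $r_n\asymp\mathcal U_n^2\log n/n$. Regarding $\epsilon^2$ as the response turns them into counterexamples to MP's Theorem 1.

\paragraph{(a) The order.} Let $\epsilon$ be a random sign, $\Un=1$, $\Bn=149$, $\G=\{1+n^{-1/4}\}$ and $\delta_n'=n^{-1/2}$. The squared error equals $\psi_n=n^{-1/2}$, and every other term is $O(\log n/n)$. So $o_\PP$ fails.

\paragraph{(b) The radius term.} Keep $\epsilon$ and $\Un$, and let $\Bn=\sqrt{\log n}$. Split $[0,1]$ into $\lceil2n/\log n\rceil$ equal cells $J$, and let $\G$ consist of $\bar g=1$ and the functions $g_J=1+(\Bn-1)1_J$. The number of cells without sample points has mean tending to infinity and variance at most its mean. With probability tending to one, some $g_J$ is therefore a fit, and its squared error is of order $\log^2n/n$. For either radius below, the first three terms of \eqref{eq:printed} are $O(\log^{3/2}n/n)$.

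By \eqref{eq:max} below, the centered class has the critical radius $\delta_n'=\sqrt{2\log(2n)/n}$. So the bound fails with $\Bn\delta_n'^2$, and it is attained with $\mathcal B_n^2\delta_n'^2$.

For the uncentered class, suppose that $J$ contains $n_J\ge1$ points whose signs sum to $S_J$. Since $\|g_J\|_n$ is at least $1$ and at least $(\Bn-1)\sqrt{n_J/n}$, it is at least their geometric mean. Hence
\[
\langle\xi,g_J\rangle_n/\|g_J\|_n\le|\langle\xi,1\rangle_n|+\mathcal B_n^{1/2}n^{-3/4}n_J^{-1/4}|S_J|.
\]
As $\E_\xi S_J^4\le3n_J^2$, the fourth moments of the last term sum to at most $3\mathcal B_n^2/n^2$. Thus $\delta_n'=3\sqrt{\Bn/n}$ is a critical radius of $\G_\Bn$. With this radius even $\mathcal B_n^2\delta_n'^2\asymp\log^{3/2}n/n$ is too small.

\paragraph{(c) The tail bias.} Put $w_k=2^{4^k}$ for $k\ge1$. Given $X\in(2^{-k},2^{1-k}]$, let $\epsilon$ be symmetric, with $\epsilon^2=w_k$ with probability $1/w_k$ and $\epsilon=0$ otherwise. For $w_k<n\le w_{k+1}$ take $\mathcal U_n^2=w_k$, so that $n\PP(|\epsilon|>\Un)\le2^{-k}\to0$. Let $\Bn=149\,\mathcal U_n^2$, let $\G$ be the constants in $[0,\Bn]$, and let $\delta_n'=n^{-1/2}$.

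At $n=w_{k+1}=w_k^4$, the rate in \eqref{eq:printed} is $O(n^{-1/2}\log n)$, even after correction (b). On $\Omega'$, however, $\hat g$ equals the average of the $\epsilon_i'^21_{\{|\epsilon_i'|\le\Un\}}$. This average has mean $1-2^{-k}$ and variance at most $n^{-3/4}$. So the squared error is of order $4^{-k}\asymp1/\log n$.

\section{Conclusion}\label{sec:conclusion}

One inequality handles the mean, the variance and their bootstrap versions, because it allows the perturbation of the responses to depend on the data in any way. For the same reason, the second sample in Theorem~\ref{thm:var} can be dispensed with: one then controls the perturbation by the empirical bound of Theorem~\ref{thm:mean}. The proof of Theorem~\ref{thm:ci} shows that the coverage guarantee comes from the term $b$ alone and is conservative. It does not address whether the bootstrap quantile can calibrate a shorter interval.

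\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary lemmas}

We use two classical facts about random signs: the Khintchine--Kahane inequality in the form of \citet{LO}, and the contraction inequality in the form of \citet{MZ}. Their known proofs are short enough to include.

\begin{lemma}\label{lem:signs}
\textup{(a)} Every seminorm $Q$ on $\mathbb R^n$ satisfies $\E Q(\xi)^2\le2(\E Q(\xi))^2$.

\textup{(b)} If $T\subset[-2,2]^n$, $p:T\to\mathbb R$ is bounded, and $\varphi$ is $\kappa$-Lipschitz on $[-2,2]$, then
\[
\E\sup_{u\in T}\Big\{\sum_i\xi_i\varphi(u_i)+p(u)\Big\}\le\E\sup_{u\in T}\Big\{\kappa\sum_i\xi_iu_i+p(u)\Big\}.
\]
\end{lemma}

\begin{proof}
(a) Let $\xi^{(i)}$ be $\xi$ with its $i$th sign flipped, and put $DQ(\xi)=\frac12\sum_i[Q(\xi)-Q(\xi^{(i)})]$. Since $\sum_i\xi^{(i)}=(n-2)\xi$, the triangle inequality gives $DQ\le Q$. The operator $D$ multiplies $\prod_{i\in S}\xi_i$ by $|S|$, and the even function $Q$ has no component with $|S|=1$. Hence $2\operatorname{Var}Q\le\E[Q\,DQ]\le\E Q^2$.

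(b) Replace one coordinate at a time, conditioning on the other signs and absorbing their terms into $p$. The average over $\xi_i$ is $\frac12\sup_{u,v}\{\varphi(u_i)-\varphi(v_i)+p(u)+p(v)\}$. Bound the difference by $\kappa|u_i-v_i|$, and drop the absolute value by symmetry in $u,v$.
\end{proof}

\subsection{Least squares with perturbed responses}

\begin{lemma}\label{lem:main}
Let $(x_i,e_i)$, $i\le n$, be i.i.d., with $x_i\sim\PP_X$, $\E(e_i\mid x_i)=0$ and $|e_i|\le s$, where $0<s\le2M$. Let $\bar h\in\HH$ satisfy $\|\bar h\|_\infty\le M$. Let $\hat h$ be a fit over $\HH$ to an arbitrary random vector $z$, and let $\mathcal E$ be an event on which $\max_i|z_i|\le M$. For a function $h^*$ and $\delta>0$, put
\[
\rho^2=\E\big[1_{\mathcal E}\|z-h^*-e\|_n^2\big]+\|\bar h-h^*\|_\lt^2,\qquad\gamma=\gamma(\HH_M^\circ,\delta).
\]
Then
\[
\E\big[1_{\mathcal E}\|\hat h_M-h^*\|_n^2\big]\lesssim\rho^2+s^2\gamma^2+M^2\delta^2,\qquad
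\E\big[1_{\mathcal E}\|\hat h_M-h^*\|_\lt^2\big]\lesssim\rho^2+M^2\gamma^2+M^2\delta^2.
\]
\end{lemma}

\begin{proof}
By scaling and the triangle inequality we may take $M=1$ and $h^*=\bar h$. Put $\hat u=\hat h_M-\bar h$. All suprema are over $u\in\HH_M^\circ$, so $|u|\le2$. Given the design,
\[
Q(v)=\sup_u\frac{|\langle v,u\rangle_n|}{\max\{\|u\|_n,\delta\}}
\]
is a seminorm with $\E_\xi Q(\xi)\le2\gamma$. By Lemma~\ref{lem:signs}(a), $\E Q(\xi)^2\le8\gamma^2$.

\textbf{Step 1.} On $\mathcal E$, clipping moves $\hat h(x_i)$ towards $z_i$, so $\|z-\hat h_M\|_n\le\|z-\bar h\|_n$. Expanding the squares gives $\|\hat u\|_n^2\le2\langle z-\bar h,\hat u\rangle_n$. If $\|\hat u\|_n>\delta$, divide by $\|\hat u\|_n$. In either case,
\[
\|\hat u\|_n\le\delta+2Q(e)+2\|z-\bar h-e\|_n.
\]
Given $(x,e)$, draw independent signs $\xi_i$ with means $e_i/s$. Given $x$ alone, they are independent and uniform. Jensen's inequality therefore gives $\E Q(e)^2\le s^2\E Q(\xi)^2\le8s^2\gamma^2$, and the first bound follows.

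\textbf{Step 2.} Let $(\check x_i)$ be an independent copy of the design. Then
\begin{align*}
\E\sup_u\big\{\|u\|_\lt^2-3\|u\|_n^2\big\}
&\le\E\sup_u\frac1n\sum_i\Big\{2\big[u(\check x_i)^2-u(x_i)^2\big]-u(\check x_i)^2-u(x_i)^2\Big\}\\
&\le2\,\E\sup_u\big\{2\langle\xi,u^2\rangle_n-\|u\|_n^2\big\}\\
&\le2\,\E\sup_u\big\{8\langle\xi,u\rangle_n-\|u\|_n^2\big\}\\
&\le32\,\E Q(\xi)^2+2\delta^2\ \le\ 256\gamma^2+2\delta^2.
\end{align*}
The first line is Jensen's inequality. For the second, exchanging $x_i$ and $\check x_i$ only changes the sign of the square bracket, so we may multiply the bracket by $\xi_i$ and split the supremum. The third is Lemma~\ref{lem:signs}(b). The fourth uses $8Q(\xi)\max\{\|u\|_n,\delta\}\le16Q(\xi)^2+\|u\|_n^2+\delta^2$.

The supremum on the left is nonnegative, since $0\in\HH_M^\circ$. Hence $\E[1_{\mathcal E}\|\hat u\|_\lt^2]\le3\E[1_{\mathcal E}\|\hat u\|_n^2]+256\gamma^2+2\delta^2$, which gives the second bound.
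\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

Take $z_i=y_i$ and $e_i=\epsilon_i1_{\{|\epsilon_i|\le\Un\}}+t_1(x_i)$. This is the truncated error minus its conditional mean, so $|e_i|\le2\Un$. On $\Omega$ we have $|z_i|\le\An$ and $z-f^*-e=-t_1$. Apply Lemma~\ref{lem:main} with $M=\An$, $h^*=f^*$ and $\rho^2\le\tau_1+\phi_n$. The last claim follows from Markov's inequality.\qed

\subsection{Proof of Theorem \ref{thm:var}}

Condition on $\hat f$. Take $z_i=\hat\epsilon_i^2$ and $e_i=\epsilon_i'^21_{\{|\epsilon_i'|\le\Un\}}-g^*(x_i')+t_2(x_i')$. This is the truncated squared error minus its conditional mean, so $|e_i|\le\mathcal U_n^2$. On $\Omega'$, \eqref{eq:B} gives $|\hat\epsilon_i|,|\epsilon_i'|\le\sqrt{\Bn}$. Therefore $|z_i|\le\Bn$ and
\[
|z_i-g^*(x_i')-e_i|=|\hat\epsilon_i^2-\epsilon_i'^2-t_2(x_i')|\le2\sqrt{\Bn}\,|\hat f_\An(x_i')-f^*(x_i')|+|t_2(x_i')|.
\]
Apply Lemma~\ref{lem:main} with $M=\Bn$, $h^*=g^*$ and $\rho^2\le8\Bn\|\hat f_\An-f^*\|_\lt^2+2\tau_2+\psi_n$. This proves \eqref{eq:var} and its empirical version. The conditional Markov inequality gives \eqref{eq:varrate}.\qed

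\subsection{Proofs of Corollaries \ref{cor:relu} and \ref{cor:hom}}

To evaluate $\gamma$ for networks, we use the chaining argument of \citet{Du} and the standard bound for finitely many vectors,
\begin{equation}\label{eq:max}
\E\max_{j\le N}|\langle\xi,v_j\rangle_n|\le\sqrt{2\log(2N)/n}\ \max_{j\le N}\|v_j\|_n.
\end{equation}

\begin{lemma}\label{lem:entropy}
Suppose that, for almost every design, $\HH_M$ has a decreasing entropy bound $\eta\ge0$ satisfying \eqref{eq:reg}. Then $\gamma(\HH_M^\circ,\delta)^2\lesssim(1+\eta(\delta))/n$ for every $\delta\in(0,1/2]$.
\end{lemma}

\begin{proof}
The translate $\HH_M^\circ$ has the same entropy bound. Adding $1$ preserves \eqref{eq:reg}, so assume $\eta\ge1$. Choose $l\ge1$ with $\delta\le2^{-l}<2\delta$, and let $u_k$ be a nearest point to $u$ in a smallest $2^{-k}$-net. Then $u=u_l+\sum_{k>l}(u_k-u_{k-1})$, with $\|u_l\|_n\le3\max\{\|u\|_n,\delta\}$ and $\|u_k-u_{k-1}\|_n\le3\cdot2^{-k}$. Apply \eqref{eq:max} to the vectors $u_l/\|u_l\|_n$, for $u_l\ne0$, and to each family of increments:
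\[
\sqrt n\,\gamma(\HH_M^\circ,\delta)\lesssim\sqrt{\eta(\delta)}+\delta^{-1}\sum_{k>l}\sqrt{\beta_k},\qquad\beta_k=4^{-k}\eta(2^{-k}).
\]
By \eqref{eq:reg}, $\sum_{j>k}\beta_j\le\beta_k$, so the tail sums at least halve at each step. Thus $\beta_k\le2^{l+1-k}\beta_l$ for $k>l$, and $\sum_{k>l}\sqrt{\beta_k}\lesssim\sqrt{\beta_l}\le2\delta\sqrt{\eta(\delta)}$.
\end{proof}

We quote the same three facts about networks as MP.
\begin{itemize}
\item In the ReLU setting, for large $n$, there are $\bar f\in\F$ and $\bar g\in\G$ with $\|\bar f-f^*\|_\infty\le\sqrt{\phi_n}$ and $\|\bar g-g^*\|_\infty\le\sqrt{\psi_n}$ \citep[Theorem 3]{KL}.
\item ReLU networks with $W$ weights and $L$ layers have pseudodimension $O(WL\log W)$ \citep{BHLM}. For $\F$ this is $V\lesssim L^2\nu^2\log(L\nu)\lesssim n\phi_n\log^3n$.
\item A class bounded by $1$ with pseudodimension at most $V\ge2$ has the entropy bound $\eta(t)=CV\log(4/t)$ for every design \citep[Lemma 9.2 and Theorem 9.4]{GKKW}.
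\end{itemize}
Clipping does not increase the pseudodimension, and this $\eta$ satisfies \eqref{eq:reg} because $\sum_{j\ge1}4^{-j}(k+2+j)=(k+2)/3+4/9\le k+2$. So Lemma~\ref{lem:entropy} with $\delta=1/n$ gives, for every $M$ and every sample size of order $n$,
\begin{equation}\label{eq:relu}
\gamma(\F_M^\circ,\delta)^2+\delta^2\lesssim\phi_n\log^4n,\qquad\gamma(\G_M^\circ,\delta)^2+\delta^2\lesssim\psi_n\log^4n.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
For some constants $C,c$ and all large $n$ we have $\PP(|\epsilon|>C\log^cn)\le1/n$, so $\epsilon$ has moments of every order. By the inequalities of Jensen and H\"older, $\tau_k\le\E[\epsilon^{2k}1_{\{|\epsilon|>\Un\}}]=O(n^{-\theta})$ for every $\theta<1$. In particular $\tau_1,\tau_2\lesssim\phi_n$. Inserting this and \eqref{eq:relu} into Theorems~\ref{thm:mean} and~\ref{thm:var} gives the rate with $O_\PP$. One more factor of $\log n$ gives $o_\PP$.
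\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hom}]
On constants the two norms agree, and $\gamma_n'\le\E|\langle\xi,1\rangle_n|\le n^{-1/2}$ for every $\delta_n'$. Let $\delta_n'\to0$ in the empirical version of \eqref{eq:var}. The rate follows as in the preceding proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ci}}

\textbf{Step 1: coverage.} Since $(X,Y)$ is independent of the fits and $\E(\epsilon\mid X)=0$, we have $R=\E(\hat f_A^{(j)}(X)-f^*(X))^2$ for every $j$. By convexity, $\E(\tilde f(X)-f^*(X))^2\le R$. This settles the case $R=0$. Otherwise, since $\Delta\ge b$,
\[
\PP\big(|\tilde f(X)-f^*(X)|>\Delta\big)\le R/b^2\le(5\alpha/32)^2.
\]

\textbf{Step 2: the four fits.} Apply Lemma~\ref{lem:main} to each row below in turn, with $\mathcal E$ the whole sample space. In the last two rows, apply it conditionally on the blocks $I_1,I_2$ and then average. There $e_i$ is conditionally centered because $\hat F$ has mean zero and variance one.
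\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
\text{fit}&h^*&e_i&\text{bound on }|z-h^*-e|\\\hline
\hat f&f^*&\epsilon_i&0\\
\hat g&g^*&\epsilon_i^2-g^*(x_i)&2\sqrt M\,|\hat f_A-f^*|\\
\hat f^{(j)}&f^*&\zeta_i^{(j)}&|\hat f_A-f^*|\\
\hat g^{(j)}&g^*&(\zeta_i^{(j)})^2-|\hat g_A(x_i)|&2\sqrt M\,|\hat f_A^{(j)}-\hat f_A|+|\hat g_A-g^*|
\end{array}
\]
By the choice of $M$, all errors and residuals are at most $\sqrt M$ in absolute value, and $|z_i|,|e_i|,\|\bar f\|_\infty,\|\bar g\|_\infty\le M$. Since $|f^*|,|g^*|\le A$, clipping at $A$ instead of $M$ can only reduce an error. Each entry in the last column is thus controlled by earlier rows: by the $\lt$ bound for a fit from another block, and by the empirical bound for $\hat f_A^{(j)}$. With \eqref{eq:relu} we obtain, for $T\in\{A,M\}$,
\begin{equation}\label{eq:boot}
\E\|\hat f_T^{(j)}-f^*\|_\lt^2\preceq\phi_n,\qquad\E\|\hat g_T^{(j)}-g^*\|_\lt^2\preceq\phi_n+\psi_n.
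\end{equation}
In particular, $b\preceq\phi_n^{1/2}/\alpha$.

\textbf{Step 3: the length.} Write $P_4$ for the average over $I_4$, and put $S=P_4\epsilon^2$ and $v_j=\hat f_M^{(j)}-f^*$. Then $\ell_j-S=P_4v_j^2-2P_4(\epsilon v_j)$, and $v_j$ is independent of the block $I_4$. Hence
\[
\E|\ell_j-S|\le\E\|v_j\|_\lt^2+2\big(A\,\E\|v_j\|_\lt^2/|I_4|\big)^{1/2}\preceq\phi_n.
\]
Let $p=\alpha/(4\tB)$. At least $pB$ of the $\ell_j$ are $\ge a_1$, and at least $pB$ are $\le a_1$. So $pB\,|a_1-S|\le\sum_{j\le B}|\ell_j-S|$, and $\E|a_1-S|\preceq\tB\phi_n/\alpha$. Now
\[
a\le|a_1-S|+|P_4(\epsilon^2-g^*)|+|P_4(g^*-\hat g_M^{(B+1)})|+a_0+c_n.
\]
The second term has mean at most $4A^2|I_4|^{-1/2}$. By \eqref{eq:boot}, the third and fourth have means $\preceq(\phi_n+\psi_n)^{1/2}$. Since $1/n\le\phi_n$ and $\log\tB\preceq1$,
\[
\E a\preceq\tB\phi_n/\alpha+(\phi_n+\psi_n)^{1/2}+\big(\log(1/\alpha)/n\big)^{1/2}.
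\]
Substituting this into $\E\Delta\le2\big(\E a/(\alpha\tB)\big)^{1/2}+b$ proves (ii).\qed

\end{document}
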